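# Answer Set Programming via Mixed Integer Programming: A Direct Correctness Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Liu, Janhunen, and Niemelä (2012) translate finite ground logic programs with linear constraints into mixed integer programs whose solutions capture the answer sets. We give a short proof of this theorem that starts from the definition of an answer set and cites no other result. One direction follows dependency edges until they close a cycle. The other derives the atoms one at a time and counts predecessors. Indicator constraints are read logically, and the names of linear constraints are exempt from the support constraints. The same argument proves the theorem for weight constraint programs, provided that weights are non-negative and rank indicators are indexed by dependency edges. Examples show that the theorem fails with negative weights or with indicators shared between heads.

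## Introduction

Answer set programming (ASP) describes the solutions of a search problem as the answer sets of a logic program (Gelfond and Lifschitz 1988). Mixed integer programming (MIP) describes them by linear constraints over integer and real variables. Liu, Janhunen, and Niemelä (2012), abbreviated LJN below, connect the two paradigms. Their language ASP(LC) admits linear constraints in rule bodies, and their main result (Theorem 7) states that a translation of linear size into MIP captures exactly the answer sets of a program.

Although the translation is compact, its justification has several layers. The program is split into a normal part and a naming part (Theorem 5), and these are translated separately (Theorems 3 and 6). For the normal part, a solution is shown to give a supported model. Its rank variables are then shifted, component by component, into a global level ranking. Finally, the characterization of answer sets by level rankings (Niemelä 2008) is invoked. Weight constraint programs (Theorem 4) call for a second characterization (Liu and You 2010).

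In this paper, we remove these layers. For finite ground programs, we (1) show in one lemma what the binary constraints of the translation say; (2) prove each direction of Theorem 7, and hence of Theorem 3, in one paragraph; and (3) obtain Theorem 4, for non-negative weights and one rank indicator per edge, by rechecking the lemma. The translations are those of LJN. Where their description needs interpretation, we state our reading.

The simplification comes from never comparing ranks in different components. A failure of minimality produces a cycle, and a cycle stays inside one component. Hence we need no order on the components and no global ranking. We also do without a splitting of the program and without the theory of least fixpoints. The underlying ideas are classical, and we credit them in the section on related work.

We begin with the definitions, then treat ASP(LC) and weight constraint programs in turn, and close with a comparison to earlier proofs.

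## Preliminaries

All programs are finite and ground, and $\mathrm{At}(P)$ is the set of propositional atoms of a program $P$.

### Programs and Answer Sets

An *ASP(LC) program* consists of rules

$$a \leftarrow b_1,\dots,b_m,\ \mathrm{not}\,c_1,\dots,\mathrm{not}\,c_n,\ t_1,\dots,t_k \tag{1}$$

where $a$, $b_i$, and $c_j$ are atoms. Each *theory atom* $t_i$ is a linear constraint over integer or real variables, called *free constants*. For such a rule $r$, we write $B^+(r)$, $B^-(r)$, and $B^t(r)$ for the sets of the $b_i$, the $c_j$, and the $t_i$, and $|B(r)|$ for the sum of their sizes. A program without theory atoms is *normal*.

A *weight constraint program* (WCP) consists of rules

$$a \leftarrow l\,[\,b_1=w_{b_1},\dots,b_m=w_{b_m},\ \mathrm{not}\,c_1=w_{c_1},\dots,\mathrm{not}\,c_n=w_{c_n}] \tag{2}$$

with an integer bound $l$ and non-negative integer weights.

In both classes, a *fact* has an empty body (and bound $0$). An *integrity constraint* has no head and requires its body to be false. It is the usual abbreviation of a rule that derives a new atom $f$ from that body and $\mathrm{not}\,f$.

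An *interpretation* is a pair $\langle M,T\rangle$, where $M\subseteq\mathrm{At}(P)$ and $T$ consists of exactly those theory atoms of $P$ that hold under some fixed valuation of the free constants. Without theory atoms, we identify it with $M$. The *reduct* of $P$ is obtained from the rules with heads as follows.

- A rule (1) becomes $a\leftarrow B^+(r)$ if $B^-(r)\cap M=\emptyset$ and $B^t(r)\subseteq T$, and is deleted otherwise.
- A rule (2) loses its negative literals, and its bound is lowered by $\sum_{c\in B^-(r)\setminus M}w_c$.

**Definition 1.** *An interpretation $\langle M,T\rangle$ is an* answer set *of $P$ if it satisfies $P$ and $M$ is the minimal model of the reduct. The set of answer sets is denoted by $AS(P)$.*

### Firing Rules

Fix $\langle M,T\rangle$. A set $X$ of atoms *fires* a rule $r$ of the form (1) if $B^+(r)\subseteq X$, $B^-(r)\cap M=\emptyset$, and $B^t(r)\subseteq T$. It fires a rule of the form (2) if

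$$v_r(X)=\sum_{b\in B^+(r)\cap X}w_b+\sum_{c\in B^-(r)\setminus M}w_c\ \ge\ l .$$

Call $X$ *closed* if it contains the heads of the rules that it fires. The closed sets are the models of the reduct, and $M$ fires $r$ iff $\langle M,T\rangle$ satisfies the body of $r$. Thus Definition 1 says:

- **(A1)** $M$ is closed and fires no integrity constraint.
- **(A2)** No proper subset of $M$ is closed.

Since weights are non-negative, both kinds of rules have the following property.

- **(F)** If $Y$ fires $r$ and $X$ does not, then $B^+(r)$ contains an atom of $Y\setminus X$.

In particular, a superset of a set that fires $r$ also fires $r$.

### Components and Defining Rules

Let $\mathrm{Def}(a)$ be the set of rules with head $a$. The *dependency graph* has an edge $(a,b)$ whenever $b\in B^+(r)$ for some $r\in\mathrm{Def}(a)$. We write $\mathrm{SCC}(a)$ for the strongly connected component of $a$, and call an edge $(a,b)$ *internal* if $b\in\mathrm{SCC}(a)$. For $r\in\mathrm{Def}(a)$, let $\mathrm{IS}(a,r)=B^+(r)\cap\mathrm{SCC}(a)$. The rules of $\mathrm{Def}(a)$ for which this set is empty form $\mathrm{Ext}(a)$, and the others form $\mathrm{Int}(a)$.

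## Translating Normal and ASP(LC) Programs

The translation $\tau_{\mathrm{mip}}(P)$ has a binary variable for every atom, denoted by the atom itself. The auxiliary variables $d_t$, $bd^r$, $s^r$, and $gt_{ab}$ are also binary, and the *ranks* $x_a$ are integer or real. We list the constraints of LJN, with terms rearranged and their original numbers in brackets.

1. Each occurrence of a theory atom $t$ gets a *name* $d_t$, subject to the indicator constraints [41, 42]
$$d_t=1\rightarrow t,\qquad d_t=0\rightarrow\neg t. \tag{3}$$
These are logical implications, and $\neg t$ is the complement of $t$. Their encoding for a particular solver is not part of the theorem.

2. For each rule $r$, let $\sigma_r=\sum_{b\in B^+(r)}b+\sum_{c\in B^-(r)}(1-c)+\sum_{t\in B^t(r)}d_t$. Then [9, 10]
$$|B(r)|\cdot bd^r\ \le\ \sigma_r\ \le\ |B(r)|-1+bd^r. \tag{4}$$
An integrity constraint also contributes $bd^r=0$.

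3. For each $a\in\mathrm{At}(P)$ [8, 11],
$$\sum_{r\in\mathrm{Def}(a)}bd^r\ \le\ |\mathrm{Def}(a)|\cdot a, \tag{5}$$
$$a\ \le\ \sum_{r\in\mathrm{Ext}(a)}bd^r+\sum_{r\in\mathrm{Int}(a)}s^r. \tag{6}$$

4. For each $a\in\mathrm{At}(P)$ and $r\in\mathrm{Int}(a)$ [12, 13],
$$s^r\le bd^r,\qquad |\mathrm{IS}(a,r)|\cdot s^r\ \le\sum_{b\in\mathrm{IS}(a,r)}gt_{ab}. \tag{7}$$

5. For each internal edge $(a,b)$ [14],
$$x_a-x_b\ \ge\ 1-|\mathrm{SCC}(a)|\cdot(1-gt_{ab}). \tag{8}$$

LJN also set $a=1$ for facts and $a=0$ for atoms without defining rules. These equations follow from (4)–(6), so we omit them.

LJN first replace theory atoms by their names and then translate the resulting normal program, without assigning $0$ to the names. This gives the list above, because a name has no outgoing edges and so changes no other component. We understand the exemption to cover (6), which for a name would read $d_t\le0$. Otherwise the program $\{a\leftarrow z\ge1\}$ would lose its answer set containing $a$.

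**Example 1.** Let $P$ consist of

$$r_1:\ a\leftarrow b.\qquad r_2:\ b\leftarrow a.\qquad r_3:\ a\leftarrow z\ge1.$$

Suppose $a=b=1$. If $z=0$, then (6) and (7) force $gt_{ab}=gt_{ba}=1$, and the two instances of (8) add up to $0\ge2$. If $z=1$, then $r_3$ takes care of $a$. We may choose $gt_{ab}=s^{r_1}=0$ and $gt_{ba}=s^{r_2}=1$, with $x_a=0$ and $x_b=1$. Each rank counts the atoms of the component that were derived earlier. □

The two cases of the example are the two directions of the proof. Given values for the free constants, the atoms, and the variables $gt_{ab}$, let $M$ be the set of atoms with value $1$ and $T$ the set of theory atoms of $P$ that hold. The part of $M$ that an atom $a$ may use is

$$M_a=M\setminus\{\,b\mid (a,b)\text{ is an internal edge and }gt_{ab}=0\,\}.$$

**Lemma 1.** *The given values extend to a solution of the constraints other than* (8) *iff* (A1) *holds and*

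- **(S)** *for every $a\in M$, the set $M_a$ fires a rule of $\mathrm{Def}(a)$.*

*Proof.* The constraints (3) determine the names, and $\sigma_r$ then counts the true body elements of $r$. So (4) says that $bd^r=1$ iff $M$ fires $r$. Hence (5) and the equations for integrity constraints amount to (A1).

For $r\in\mathrm{Ext}(a)$, the sets $M$ and $M_a$ agree on $B^+(r)$, so $bd^r=1$ iff $M_a$ fires $r$. For $r\in\mathrm{Int}(a)$, the constraints (7) always permit $s^r=0$. They permit $s^r=1$ iff $M$ fires $r$ and $gt_{ab}=1$ for all $b\in\mathrm{IS}(a,r)$, that is, iff $M_a$ fires $r$. Taking each $s^r$ as large as permitted, we see that (6) can be met for all atoms iff (S) holds. □

For a valuation $\nu$, let $M^\nu=\{a\in\mathrm{At}(P)\mid\nu(a)=1\}$, and let $T^\nu$ be the set of theory atoms of $P$ satisfied by $\nu$. The pair $\langle M^\nu,T^\nu\rangle$ is an interpretation, as $\nu$ itself witnesses.

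**Theorem 1** (LJN, Theorems 3 and 7). *Let $P$ be a finite ground normal or ASP(LC) program.*

*(i) If $\nu$ is a solution to $\tau_{\mathrm{mip}}(P)$, then $\langle M^\nu,T^\nu\rangle\in AS(P)$.*

*(ii) If $\langle M,T\rangle\in AS(P)$, then $\tau_{\mathrm{mip}}(P)$ has a solution $\nu$ with $M^\nu=M$ and $T^\nu=T$.*

*Proof.* (i) Write $M=M^\nu$. Lemma 1 gives (A1) and (S). Suppose, against (A2), that $X\subsetneq M$ is closed. For each $a\in M\setminus X$, some rule of $\mathrm{Def}(a)$ is fired by $M_a$, and it is not fired by $X$ since $a\notin X$. By (F), there is an edge $(a,b)$ with $b\in M_a\setminus X\subseteq M\setminus X$. Following such edges in the finite set $M\setminus X$, we run into a cycle. Every edge $(a,b)$ of a cycle is internal, so $b\in M_a$ implies $gt_{ab}=1$, and (8) gives $x_a>x_b$. The ranks thus decrease strictly around a cycle, which is impossible.

(ii) Give the atoms and free constants values that yield $M$ and $T$. Start with $X=\emptyset$ and all $x_a$ and $gt_{ab}$ equal to $0$. As long as $X\subsetneq M$, by (A2) the set $X$ fires a rule with a head $a\notin X$. Then $M$ fires it too, so $a\in M$ by (A1). Put

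$$x_a=|X\cap\mathrm{SCC}(a)|,\qquad gt_{ab}=1\ \text{ for the internal edges }(a,b)\text{ with }b\in X.$$

Now $X\subseteq M_a$, so $M_a$ fires the rule. Add $a$ to $X$ and repeat. When $X=M$, condition (S) holds, and by Lemma 1 only (8) remains to be checked. If $gt_{ab}=0$, then (8) holds because the ranks in $\mathrm{SCC}(a)$ lie between $0$ and $|\mathrm{SCC}(a)|-1$. If $gt_{ab}=1$, then $x_a$ counts $b$ as well as every atom counted by $x_b$, so $x_a\ge x_b+1$. □

## Translating Weight Constraint Programs

For a rule $r$ of the form (2), let $K$ be the sum of its weights and

$$\sigma_r=\sum_{b\in B^+(r)}w_b\cdot b+\sum_{c\in B^-(r)}w_c\cdot(1-c).$$

For $r\in\mathrm{Int}(a)$, obtain $\sigma'_r$ from $\sigma_r$ by substituting $gt_{ab}$ for $b$ in the first sum, for each $b\in\mathrm{IS}(a,r)$. The translation $\tau^{\mathrm W}_{\mathrm{mip}}(P)$ keeps (5), (6), and (8) [16, 19, 23], together with the equations for integrity constraints. It makes two changes.

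1. The constraint (4) is replaced by [17, 18]
$$l\cdot bd^r\ \le\ \sigma_r\ \le\ l-1+(K+1-l)\cdot bd^r. \tag{9}$$

2. The constraints (7) are replaced by [20, 21]
$$l\cdot s^r\ \le\ \sigma'_r\ \le\ l-1+(K+1-l)\cdot s^r, \tag{10}$$
and $gt_{ab}\le b$ is added for each internal edge $(a,b)$ [22].

LJN write $w^r$, $w^r_s$, and $s_b$ for our $bd^r$, $s^r$, and $gt_{ab}$. They describe $s_b$ as the counterpart of $gt_{ab}$, and we accordingly let it depend on the head $a$. They also leave the sign of the weights unstated. Both points matter.

**Example 2.** Consider the program

$$a.\qquad b\leftarrow1[a=1].\qquad a\leftarrow1[a=1,b=1].$$

Its answer set is $\{a,b\}$. If all heads shared one variable $s_a$, then supporting $b$ would force $s_a=1$, and the third rule would demand $x_a-x_a\ge1$.

Next, consider the fact $b$ together with $a\leftarrow0[b=-1]$. This program has the answer set $\{b\}$, but (9) demands $0\le-b$. In both cases an answer set would have no corresponding solution. □

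**Theorem 2** (LJN, Theorem 4). *Let $P$ be a finite ground WCP with non-negative integer weights, and let $\tau^{\mathrm W}_{\mathrm{mip}}(P)$ have one variable $gt_{ab}$ per internal edge, as above.*

*(i) If $\nu$ is a solution to $\tau^{\mathrm W}_{\mathrm{mip}}(P)$, then $M^\nu\in AS(P)$.*

*(ii) If $M\in AS(P)$, then $\tau^{\mathrm W}_{\mathrm{mip}}(P)$ has a solution $\nu$ with $M^\nu=M$.*

*Proof.* We check Lemma 1 for values that satisfy $gt_{ab}\le b$. On an internal edge $(a,b)$, we then have $gt_{ab}=1$ iff $b\in M_a$. Hence $\sigma_r=v_r(M)$ and $\sigma'_r=v_r(M_a)$, and both are integers in $[0,K]$.

The constraint (9) reads $0\le\sigma_r\le l-1$ if $bd^r=0$, and $l\le\sigma_r\le K$ if $bd^r=1$. So it says that $bd^r=1$ iff $M$ fires $r$. For $r\in\mathrm{Ext}(a)$, this holds iff $M_a$ fires $r$. In the same way, (10) says that $s^r=1$ iff $M_a$ fires $r$. Therefore (5) with the equations for integrity constraints amounts to (A1), and (6) amounts to (S). This is the lemma.

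The proof of Theorem 1 uses only the lemma, (F), and (8). The values built in its part (ii) satisfy $gt_{ab}\le b$, since $X\subseteq M$ throughout. So that proof applies unchanged. □

## Related Work

The theorems and translations are due to LJN. Their argument for normal programs spells out direction (i) up to the appeal to Niemelä (2008), and describes direction (ii) as similar. Their decomposition theorem for ASP(LC) is stated without proof. The proof above covers both directions and includes the work done by these results.

The later treatments of related translations that we know also pass through intermediate characterizations. Lierler and Susman (2017) extend completion and level rankings to input answer sets, and this is the basis of the system of Dhakal and Lierler (2026). Janhunen (2023) states the correctness of ranking constraints for the module of a single component, with the module theorem relating modules to the whole program. Eiter et al. (2025) come closest in scope, as they cover weight rules and linear constraints. They characterize answer sets by ranked supported models, refine this to a modular version, and then relate that version to their translation. The last two works also obtain unique rankings, which the translation of LJN does not provide.

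None of our ingredients is new in isolation. Ordering the atoms of an answer set by their derivation goes back to Elkan (1990) and Fages (1994), and Gebser et al. (2025) give a recent proof-theoretic account. Ranks bounded by the size of a component appear in Ben-Eliyahu and Dechter (1994). Finding a loop among the underivable atoms of a model is the idea behind the theorem of Lin and Zhao (2004). Acyclic support is used by Gebser, Janhunen, and Rintanen (2014) and by Bomanson et al. (2016), and it is the closest precedent for our direction (i). The constraint (8), and the way it excludes cycles, are those of Miller, Tucker, and Zemlin (1960). Our contribution is to apply these ideas directly to the inequalities, using the sets $M_a$ and property (F) to treat normal rules, theory atoms, and weights by one argument.

## Conclusion

We have proved the translations of LJN correct, in the readings stated above, from the definition of an answer set. The binary constraints say that $M$ is a model and that each true atom $a$ is derivable from $M_a$. The rank constraints prevent these derivations from forming a cycle, and counting earlier atoms within a component satisfies them. The argument needs only that the components partition the atoms and that every cycle lies within one of them.
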